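# On Block MDPs with Every Observation Adversarially Perturbed: A Sharp Threshold for the Decoder Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning (RL) in block MDPs when an adaptive adversary moves *every* observation by up to $\varepsilon$ in a given norm and leaves the latent dynamics intact. We assume that a known finite class $\Phi$ contains a decoder that labels each displayed observation correctly, with a known margin $\rho$. The worst-case regret is then governed by $N$, the largest number of $2\rho$-separated points in a ball of radius $\varepsilon$. We give an algorithm, which is not computationally efficient, with regret $\tilde O\big(HMN\sqrt{AK(\log|\Phi|+HM)}\big)$. Here $H$ is the horizon, $M$ is the number of latent states per layer, $A$ is the number of actions and $K$ is the number of episodes. In every norm we prove a lower bound of $\Omega\big(\min\{K,\sqrt{\min\{N,2^H\}K}\}\big)$.

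As an application, we show that $\ell_p$ attacks have a sharp threshold at $\rho/\varepsilon=2^{-1/\max\{p,p'\}}$, where $p'$ is the dual exponent. In the Euclidean case this is $1/\sqrt2$. Any fixed factor above the threshold gives polynomial, dimension-free regret. Any fixed factor below it can force $\Omega(2^H)$ episodes, already in dimension $O(H)$. If the margin is measured at the clean observations instead, the threshold for $\ell_1$ and $\ell_\infty$ attacks is exactly $2\varepsilon$.

## 1. Introduction

An agent that learns from images can be attacked through its camera. Wu et al. (2021) formalized this threat with a *strong adversary*, which sees the agent's action and then falsifies what the agent observes, without touching the true state. For tabular MDPs with $S$ states and a known number $C$ of corrupted steps, they obtained regret $\tilde O(\sqrt{SAK}+S^2A+CSA)$. They applied this result to unattacked block MDPs by counting the mistakes of a learned decoder as corruptions.

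The attacks on images that motivate this model are small, but they need not be rare. An attacker who can alter one frame slightly can usually alter all of them (Huang et al., 2017; Zhang et al., 2020). Then $C=HK$, and bounds that count corrupted steps are vacuous.

The usual defense is a classifier whose margin withstands the perturbation. For online classification this settles the statistical question: if some $\phi\in\Phi$ is right on every displayed input, the halving algorithm makes at most $\log_2|\Phi|$ mistakes. An RL agent, however, never receives state labels. It must recognize the right decoder from the dynamics. The adversary can write information about past actions into the observation and thereby make many wrong decoders look Markovian. This leads to our question:

*How robust must a decoder be for sample-efficient RL to survive an attack on every observation?*

### 1.1. Our Contributions

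We assume throughout that $\Phi$ is finite and contains a decoder that is correct, with known margin $\rho$, on the displayed observations.

- **An upper bound in every norm.** Our algorithm, Margin-Certified Value Propagation (MC-VP), has regret $\tilde O\big(HMN\sqrt{AK(\log|\Phi|+HM)}\big)$ (Theorem 1). It needs no reachability, separability or simulator. It is not computationally efficient.
- **A lower bound in every norm.** Regret $\Omega(\sqrt{NK})$ is unavoidable when $N\le\min\{K,2^H\}$ (Theorem 2). Thus the packing number determines the cost of the attack up to a polynomial.
- **Sharp thresholds.** For $\ell_p$ attacks the critical ratio $\rho/\varepsilon$ is $2^{-1/\max\{p,p'\}}$ (Theorem 3). For $\ell_1$ and $\ell_\infty$ attacks, learning can be exponentially hard even if the decoder tolerates every perturbation of size below $1.99\varepsilon$. Any clean margin above $2\varepsilon$ suffices (Theorem 4).
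- **Arbitrary corruptions in addition.** A known number $C$ of fully corrupted steps adds $\tilde O(\sqrt{HMNACK})$ to the regret. The rate $\sqrt{CK}$ is necessary (Proposition 1), in contrast with the additive cost in tabular MDPs.

## 2. Related Work

**Reinforcement Learning with Corruption.** Lykouris et al. (2021), Wu et al. (2021), Wei et al. (2022) and Jin et al. (2023) bound regret in terms of the total amount of corruption. Zhang et al. (2020) study policies that are robust to persistent state perturbations. Our concern is the number of episodes needed to explore while the attack is under way. We know of no earlier threshold for this problem.

**Block MDPs and Coverability.** Block MDPs were introduced by Du et al. (2019), building on Krishnamurthy et al. (2016). Without an attack, $\sqrt K$ regret is known (Dong et al., 2020; Wu et al., 2021). Guarantees based on coverability (Xie et al., 2023) or pushforward coverability (Mhammedi et al., 2024; Amortila et al., 2024) do not apply here. However small $\varepsilon$ is, the adversary may encode the action history in low-order digits, which makes both coefficients exponential in $H$. Methods that select among state representations allow arbitrary history dependence, but their regret is polynomial in $|\Phi|$ (Maillard et al., 2011; Ortner et al., 2019).

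**Robust Classification.** Abstaining near the decision boundary, at the price of doubling the radius, appears in Tramèr (2022) and Montasser et al. (2022). That idea underlies the case $\rho>\varepsilon$ of our upper bound. When $\rho<\varepsilon$, the adversary can change the labels of wrong decoders without making them abstain, and a different argument is needed.

**Decision Making against Constrained Adversaries.** Appel and Kosoy (2025) use betting to learn models that allow adversarial choices. Chen and Rakhlin (2025) treat smooth adversaries with a known class of base models. Blanchard (2024) treats smoothed prediction with an unknown base measure. Our planner combines robust dynamic programming (Iyengar, 2005) with the trade-off between reward and information of Foster et al. (2021). We also use weighted majority (Littlestone and Warmuth, 1994) and experts indexed by their update times (Ben-David et al., 2009).

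## 3. Preliminaries

### 3.1. Notations

We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$ and $\mu(u)=\int u\,d\mu$. The symbol $\tilde O$ hides powers of $\log(HAK/\delta)$. Observations lie in $\mathcal X=\mathbb R^d$ with a norm $\|\cdot\|$. A map $\phi:\mathcal X\to[M]$ has *margin $\rho$ at $x$* if it is constant on the open ball of radius $\rho$ around $x$. For $\rho>0$, let $N=N(\varepsilon,\rho)$ be the largest number of points in a closed ball of radius $\varepsilon$ with pairwise distances at least $2\rho$.

### 3.2. Problem Formulation

A block MDP has $H$ layers, each with latent states indexed by a subset of $[M]$. It has $A$ actions and a known initial latent state $s_1$. Action $a_h$ in state $s_h$ produces a reward $r_h\in[0,1]$ and a state $s_{h+1}$. If $h<H$, it also produces a fresh *clean observation* $x_{h+1}\sim q_{h+1}(\cdot\mid s_{h+1})$. All these distributions are unknown. As in Wu et al. (2021), $\sum_h r_h\le1$ almost surely under every policy.

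The agent knows a finite class $\Phi$ of decoders $\phi=(\phi_h:\mathcal X\to[M])_h$. Some $\phi^*\in\Phi$ satisfies $\phi^*_h(x_h)=s_h$ almost surely.

After each step, the adversary sees everything that has happened so far and shows the agent a pair $(\tilde r_h,\tilde x_{h+1})$. At $h=H$ it shows only the reward. It may know the algorithm and the MDP, but it does not know future randomness.

**Assumption 1 (Bounded attack with margin).** *On all but at most $C$ steps, $\tilde r_h=r_h$ and $\|\tilde x_{h+1}-x_{h+1}\|\le\varepsilon$, and $\phi^*_{h+1}$ takes the value $s_{h+1}$ with margin $\rho$ at $\tilde x_{h+1}$. On the remaining steps, called corrupted, $\tilde r_h\in[0,1]$ and $\tilde x_{h+1}$ are arbitrary.*

The agent knows $\varepsilon$, $\rho$ and $C$. Our main case is $C=0$. If $\phi^*$ has margin $R>\varepsilon$ at the clean observations, then every attack of size $\varepsilon$ satisfies Assumption 1 with $\rho=R-\varepsilon$.

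Let $V^*$ be the optimal value of the latent MDP. Regret is measured with the true rewards:
$$\mathrm{Regret}(K)=KV^*-\sum_{k=1}^K\sum_{h=1}^H r^k_h .$$

## 4. Margin-Certified Value Propagation

One might try to quantize the observations into cells of diameter below $2\rho$, since no decoder assigns two different labels with margin $\rho$ inside one cell. In Euclidean space, however, an $\varepsilon$-ball meets at least $(\varepsilon/\rho)^d$ such cells, by the isodiametric inequality. MC-VP works instead with the predictions that its hypotheses make about an observation.

**Hypotheses and tables.** A hypothesis $f=(\phi,\pi,V)$ consists of a decoder in $\Phi$, a deterministic latent policy, and values $V_h(s)\in\{0,\frac1{HK},\dots,1\}$. Its *promise* is $V^f=V_1(s_1)$. The set $\mathcal F$ of hypotheses satisfies
$$\ln|\mathcal F|\le\ln|\Phi|+HM\ln(A(HK+1)).$$

At layer $h$, a decoder *abstains* on $x$ if it lacks margin $\rho$ there, and so does every hypothesis that uses it. The *pattern* of $x$ lists the label or abstention of every decoder. It determines a *table* $z\in\mathcal Z_h=[0,1]^{\mathcal F\times[A]}$:
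$$z_{f,a}=\begin{cases}V_h(s)\,\mathbf 1\{a=\pi_h(s)\}&\text{if $f$ gives the label }s,\\0&\text{if $f$ abstains.}\end{cases}$$
At layer 1 every hypothesis gives the label $s_1$. We set $\mathcal Z_{H+1}=\{0\}$, with no abstentions. An *outcome* of step $h$ is a pair $y=(r,z)\in\mathcal Y_h=[0,1]\times\mathcal Z_{h+1}$. We put $v(y)_f=r+\max_az_{f,a}\in[0,2]$.

**Planning.** The planner receives:

- a positive probability vector $\nu$ on $\mathcal F$, which defines $\langle g,v\rangle=\sum_f\nu_fg_fv_f$ and the norm $\|\cdot\|_\nu$;
- an *active set* $G\subseteq\mathcal F$ with $\nu(G)\ge\frac12$;
- finitely supported measures $\mu_h$ on $\mathcal Y_h$, each of total mass $m\ge1$.

Fix $\beta\ge2$. For a distribution $\sigma$ on $\mathcal Y_h$, define the error vector
$$e(z,a,\sigma)_f=\mathbf 1\{f\in G\}\,(z_{f,a}-\mathbb E_\sigma v_f)_+\in[0,1].$$
Starting from $W_{H+1}=0$, set $U_h(r,z)=r+W_{h+1}(z)$ and
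$$Q_h(z,a)=\min_{\sigma\le\mu_h}\Big\{\mathbb E_\sigma U_h+\frac\beta4\|e(z,a,\sigma)\|_\nu^2\Big\},\qquad W_h(z)=\min\Big\{1,\max_aQ_h(z,a)\Big\}.\tag{1}$$
The minimum is over probability distributions dominated by $\mu_h$. Thus a virtual adversary chooses the next outcome, and the agent is paid for refuting hypotheses.

**Lemma 1.** *For every $z\in\mathcal Z_1$, we have $W_1(z)\ge\min_{f\in G}\max_az_{f,a}-2HAm/\beta$.*

Given $(z,a)$ and a minimizer $\sigma$ in (1), define
$$g=\tfrac\beta2e(z,a,\sigma),\qquad b=\max_{y\in\operatorname{supp}\sigma}\{U_h(y)-\langle g,v(y)\rangle\},\tag{2}$$
$$c(y)=b+\langle g,v(y)\rangle-U_h(y),\qquad u=c_+,\qquad \tilde u=\Big(c-\frac{\|g\|_\nu^2}{2\beta}\Big)_+.\tag{3}$$
Note that $c\le2+\beta\le2\beta$.

**Lemma 2.** *For every $y\in\mathcal Y_h$,*
$$Q_h(z,a)\le U_h(y)+\langle g,z_{\cdot,a}-v(y)\rangle-\frac{\|g\|_\nu^2}{2\beta}+\tilde u(y)-\mu_h(u).$$

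**Learning the virtual adversary.** We want $\mu_h(u)$ to pay for $\tilde u(y)$ on average. The following procedure, which we call a *tracker*, provides such measures. Let $J=\lceil\log_2(K+1)\rceil$.

**Lemma 3.** *Fix $\nu$ and $h$, and consider at most $K$ rounds. In round $t$, a continuous function $U_t$ on $\mathcal Y_h$ is announced, and the tracker outputs a finitely supported distribution $\omega_t$. Then $(b_t,g_t)$ is announced, which defines $c_t,u_t,\tilde u_t$ by (3). Suppose that $c_t\le2\beta$. There is a deterministic tracker such that, at all times,*
$$\sup_{y}\sum_t\tilde u_t(y)\le6J\sum_t\omega_t(u_t)+18J^2\beta .$$

**The algorithm.** Set
$$\iota=\ln\tfrac{2K}\delta,\qquad B=4JMN,\qquad m=12JB,\qquad L=2\iota+HBJ^2,$$
$$T=\lceil4\ln|\mathcal F|+25C/L\rceil+1,\qquad\beta=2+\sqrt{\frac{KHAm}{LTJ^3}},\qquad\Gamma=40\beta LT.$$
Episodes are grouped into *runs*, and each run into at most $T$ *phases*, which may be empty.

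- Starting a phase sets $\nu$ to the normalized weights, sets the *evidence* $Y_f$ against each $f$ to zero, and creates a fresh tracker for each layer.
- Starting a run sets all weights to 1, sets $j=1$, and starts a phase.

> **Algorithm 1: MC-VP**
>
> Set $\bar V=1$ and start a run. For $k=1,\dots,K$:
>
> 1. Set the target $\tau=\bar V-\Gamma/j$ and $G=\{f:Y_f<L,\ V^f\ge\tau\}$.
> 2. If $\nu(G)\ge\frac12$, go to step 3. Otherwise halve all weights outside $G$. If this was the run's $T$-th phase, set $\bar V=\tau$ and start a run; if not, start a phase. Return to step 1.
> 3. For $h=H,\dots,1$: announce $U_h$ to tracker $h$, receive $\omega_h$, and compute (1) with $\mu_h=m\omega_h$.
> 4. For $h=1,\dots,H$, with $z_h$ the current table:
>    - Play $a_h\in\arg\max_aQ_h(z_h,a)$, and announce $(b,g)$ from (2) to tracker $h$.
>    - Observe $y_h=(\tilde r_h,z_{h+1})$.
>    - For $f\in G$, with $\lambda_f=g_f/\beta\in[0,\frac12]$, add to $Y_f$ the amount
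>    $$\lambda_f\big((z_h)_{f,a_h}-v(y_h)_f\big)-\tfrac12\lambda_f^2+3\cdot\mathbf 1\{f\text{ abstains on }\tilde x_{h+1}\}.$$
> 5. Increase $j$ by one.

At the start of a run we have $\tau\le0$ and $G=\mathcal F$. Hence steps 1 and 2 terminate, and every run contains an episode. Within a phase, the active sets $G_k$ can only shrink.

**Where the geometry enters.** A ball of radius $\varepsilon$ may contain very many patterns. Each is nevertheless close to one of a few representatives, and the error is paid for by the abstentions it causes.

**Lemma 4.** *Fix a phase, a layer and a point $x$. For a pattern $o$, let $\chi_k(o)$ be the $\nu$-mass of the hypotheses in $G_k$ that abstain on $o$. There are nonempty lists $\mathcal L_k(x)$ of at most $2JN$ patterns, increasing in $k$ and determined before episode $k$, with the following property. If $o$ is the pattern of a point within distance $\varepsilon$ of $x$, then some $o'\in\mathcal L_k(x)$ has the same table rows as $o$ for all $f\in G_k$ outside a set of $\nu$-mass at most $3\chi_k(o)+1/K$.*

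The lists depend on the clean observation, which the agent never sees. They are used only in the analysis, because the tracker competes with all fixed outcomes at once.

**Theorem 1 (Regret upper bound of MC-VP).** *Under Assumption 1, with probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le\tilde O\Big(HMN\sqrt{AK(\ln|\Phi|+HM)}+\sqrt{HMNACK}\Big).$$

Appendix A proves the lemmas and the theorem.

## 5. Lower Bounds

The packing number cannot be removed from Theorem 1 in any norm.

**Theorem 2.** *Fix any norm on $\mathbb R^d$ and any $\varepsilon,\rho>0$ and $H,K\ge1$. There is a class $\Phi$ with $|\Phi|\le\min\{N,2^H\}$ such that every algorithm has*
$$\mathbb E\,\mathrm{Regret}(K)\ge\tfrac1{20}\min\Big\{K,\sqrt{\min\{N,2^H\}\,K}\Big\}$$
*on some instance that satisfies Assumption 1 with $M=A=2$ and $C=0$.*

The latent MDP is a combination lock. The adversary uses the packing to display the sequence of actions played so far. Every candidate combination then has a decoder under which the process looks exactly like its own lock.

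Arbitrary corruptions also cost more than they do in the tabular case.

**Proposition 1.** *Let $1\le C\le K/16$ and $H=M=A=2$. There is a class with $|\Phi|\le K$ such that every algorithm has expected regret at least $\sqrt{CK}/32$ on some instance that satisfies Assumption 1, even when no observation is moved.*

Both proofs are in Appendix B.

## 6. Application to $\ell_p$ Attacks

### 6.1. The Threshold

For $1\le p\le\infty$, let $1/p+1/p'=1$ and
$$\kappa_p=2^{-1/\max\{p,p'\}}.$$
Thus $\kappa_2=1/\sqrt2$ and $\kappa_1=\kappa_\infty=1$.

Call a setting *exponentially hard* if, for some class with $|\Phi|\le2^H$ and with $A=2$ and $C=0$, every algorithm has worst-case expected regret at least $\frac1{20}\min\{K,\sqrt{2^HK}\}$.

**Theorem 3.** *Let $\mathcal X=\ell_p^d$ and $\eta\in(0,1)$, and let Assumption 1 hold with $C=0$.*

1. *If $\rho\ge(1+\eta)\kappa_p\varepsilon$, then $N\le1+1/\eta$. In every dimension, MC-VP has regret $\tilde O\big(\eta^{-1}HM\sqrt{AK(\ln|\Phi|+HM)}\big)$ with probability at least $1-\delta$.*
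2. *If $\rho\le(1-\eta)\kappa_p\varepsilon$ and $d\ge c_\eta H$, the setting is exponentially hard with $M=2$. The constant $c_\eta$ depends only on $\eta$.*
3. *If $p=2$ and $\rho=\varepsilon/\sqrt2$, then $N=2d$. By Theorems 1 and 2, polynomial dependence on $d$ is sufficient, and it is necessary when $2d\le\min\{K,2^H\}$.*

### 6.2. Margins at the Clean Observations

Assumption 1 asks for a margin only at the displayed points. The lower bounds persist under stronger requirements.

**Theorem 4.** *Let $\mathcal X=\ell_p^d$, $\eta\in(0,\frac16)$ and $d\ge c_\eta H$. Each of the following settings is exponentially hard.*

1. *$1\le p\le2$, and $\phi^*$ has margin $(1-\eta)\kappa_p\varepsilon$ at both the clean and the displayed observations.*
2. *$p\in\{1,\infty\}$, and $\phi^*$ has margin $(2-\eta)\varepsilon$ at the clean observations.*
3. *$p=2$, the decoders are halfspaces, and $\phi^*$ has margin $(1-\eta)\frac{1+\sqrt2}2\varepsilon$ at the clean observations.*

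*The instances have $M=2$, except that $M\le H$ when $p=\infty$.*

In settings 2 and 3, no attack of size $\varepsilon$ can change a label of $\phi^*$. Conversely, by Theorem 3, a clean margin that exceeds $(1+\kappa_p)\varepsilon$ by a fixed factor suffices for dimension-free regret. The critical clean margin is therefore exactly $2\varepsilon$ for $\ell_1$ and $\ell_\infty$. For $\ell_2$ it lies between $1.20\varepsilon$ and $1.71\varepsilon$. Appendix C proves both theorems.

## 7. Conclusion and Future Work

A decoder that is never fooled does not by itself make exploration sample-efficient. What matters is how many well-separated messages the adversary can fit into one perturbation.

Several questions remain open. Our bounds leave a gap between $\sqrt N$ and $N$. We have not determined the critical clean margin for $1<p<\infty$. Finally, MC-VP needs to know $\varepsilon$, $\rho$ and $C$, and we do not know whether an oracle-efficient algorithm reaches the same threshold.

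## A. Proof of the Upper Bound

### A.1. Proof of Lemma 1

Fix a minimizer $\sigma$ for each $(h,z,a)$, with error vector $e$. These minimizers define a finite MDP on tables, started at the given table. For $f\in G$, follow the policy that maximizes $z_{f,a}$. Stop when $W_h(z)=1$ or $h=H+1$. Let $d_h^f(z,a)$ be the probability of visiting $(z,a)$ at layer $h$ strictly before stopping.

Before stopping, the chosen action satisfies
$$z_{f,a}\le e_f+\mathbb E_\sigma\big[r+\max_{a'}z'_{f,a'}\big],\qquad W_h(z)\ge\tfrac\beta4\|e\|_\nu^2+\mathbb E_\sigma[r+W_{h+1}(z')].$$
At the stopping time, $\max_az_{f,a}\le W_h(z)$. Telescoping shows that $\max_az_{f,a}-W_1(z)$, at the initial table, is at most
$$\sum_{h,z,a}d_h^f(z,a)\big(e_f-\tfrac\beta4\|e\|_\nu^2\big).$$
Multiply by $\nu_f$ and sum over $f\in G$. Put $\bar d=\sum_{f\in G}\nu_fd^f$ and omit the terms with $\bar d=0$. We obtain
$$\sum_{h,z,a}\sum_{f\in G}\nu_f\big(d^fe_f-\tfrac\beta4\bar d\,e_f^2\big)\le\sum_{h,z,a}\frac{\sum_{f\in G}\nu_f(d^f)^2}{\beta\bar d}\le\frac1\beta\sum_{h,z,a}\max_{f\in G}d^f_h(z,a).$$
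Layer 1 has one table. For $h\ge2$, we have $d_h^f(z,a)\le\mu_{h-1}([0,1]\times\{z\})$. The last expression is therefore at most $HAm/\beta$. Dividing by $\nu(G)\ge\frac12$ proves the lemma. ∎

### A.2. Proof of Lemma 2

The objective in (1) is differentiable in $\sigma$. At the minimizer, its partial derivative with respect to $\sigma(y)$ is $\psi(y)=U_h(y)-\langle g,v(y)\rangle=b-c(y)$.

Suppose that $\psi(y)<b$ and $\sigma(y)<\mu_h(y)$. Moving a little mass to $y$ from a support point with $\psi=b$ would lower the objective. Hence $\sigma=\mu_h$ on $\{\psi<b\}$. Since $\psi\le b$ on the support of $\sigma$, we get $\mathbb E_\sigma\psi=b-\mu_h(u)$.

The definition of $g$ gives $\frac\beta4\|e\|_\nu^2=\|g\|_\nu^2/\beta$ and $\langle g,z_{\cdot,a}-\mathbb E_\sigma v\rangle=2\|g\|_\nu^2/\beta$. Therefore
$$Q_h(z,a)=b-\mu_h(u)+\langle g,z_{\cdot,a}\rangle-\|g\|_\nu^2/\beta.$$
Now substitute $b\le\psi(y)+\tilde u(y)+\|g\|_\nu^2/(2\beta)$. ∎

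### A.3. Proof of Lemma 3

**Experts.** Each set $E\subseteq[K]$ defines an expert with a center $w\in\mathbb R^{\mathcal F}$, initially zero. In round $t$ the expert plays a finitely supported distribution $\omega$ that minimizes
$$\mathbb E_\omega U_t+\tfrac\beta2\|\mathbb E_\omega v-w\|_\nu^2.$$
A minimizer exists, because the attainable pairs $(\mathbb E_\omega U_t,\mathbb E_\omega v)$ form the convex hull of a compact set in finite dimension. Put $\hat v=\mathbb E_\omega v$ and $w^+=\hat v+g_t/\beta$. The expert replaces $w$ by $w^+$ exactly when $t\in E$.

Fix $y$ and write $v^*=v(y)$. First-order optimality in the direction of the point mass at $y$ gives
$$\mathbb E_\omega U_t-U_t(y)\le\beta\langle\hat v-w,v^*-\hat v\rangle\le\tfrac\beta2\big(\|v^*-w\|_\nu^2-\|v^*-\hat v\|_\nu^2\big).$$
Expanding a square gives
$$\langle g_t,v^*-\hat v\rangle-\frac{\|g_t\|_\nu^2}{2\beta}=\tfrac\beta2\big(\|v^*-\hat v\|_\nu^2-\|v^*-w^+\|_\nu^2\big).$$
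Adding the two, we obtain
$$c_t(y)-\frac{\|g_t\|_\nu^2}{2\beta}-\mathbb E_\omega c_t\le\tfrac\beta2\big(\|v^*-w\|_\nu^2-\|v^*-w^+\|_\nu^2\big).\tag{4}$$

**Aggregation.** For $i\in[J]$, let $\alpha_i=2^{-i}\beta$. Pool $i$ contains the experts with $|E|\le2^{i+1}$, of which there are at most $2^{J2^{i+1}}$. An expert in this pool *succeeds* in round $t$ if its play satisfies $\omega(u_t)\ge\alpha_i$. Weights start at 1 and double after each success. Let $\omega_t^i$ be the weighted average of the plays in pool $i$. The tracker outputs $\omega_t=\frac1J\sum_i\omega^i_t$.

**Analysis.** Say that round $t$ has scale $i$ if $2\alpha_i<\tilde u_t(y)\le4\alpha_i$. Let $n_i$ be the number of such rounds so far. Build $E$ in time order, adding $t$ whenever it has scale $i$ and the expert defined by the earlier choices fails.

By (4), each addition lowers $\|v^*-w\|_\nu^2$ by more than $2\alpha_i/\beta=2^{1-i}$. This quantity starts at most at 4, so $|E|\le2^{i+1}$. Thus some expert in pool $i$ succeeds at least $n_i-2^{i+1}$ times.

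In round $t$, the total weight of the pool grows by a factor of at most $1+\omega_t^i(u_t)/\alpha_i$. Comparing the total with the weight of that expert gives
$$n_i\le(J+1)2^{i+1}+\frac{3}{2\alpha_i}\sum_t\omega_t^i(u_t).$$
The rounds of scale $i$ therefore contribute at most $8(J+1)\beta+6\sum_t\omega_t^i(u_t)$ to $\sum_t\tilde u_t(y)$. Rounds with no scale contribute at most $2\alpha_JK\le2\beta$ in total. Summing over $i$ proves the lemma. ∎

### A.4. Proof of Lemma 4

Two patterns *conflict* if some decoder abstains on neither and gives them different labels. Points with conflicting patterns have disjoint open $\rho$-balls, so they are at least $2\rho$ apart. Let $\mathcal P(x)$ be the set of patterns that occur within distance $\varepsilon$ of $x$. Any pairwise conflicting subset of $\mathcal P(x)$ has at most $N$ elements.

For $i=0,\dots,J$, start with an empty list. Before episode $k$, extend it by a fixed rule to a maximal pairwise conflicting subset of
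$$\{o\in\mathcal P(x):\chi_k(o)\le2^{-i}\}.$$
Earlier members remain eligible, because $\chi_k$ is nonincreasing in $k$. Let $\mathcal L_k(x)$ be the union of these $J+1\le2J$ lists.

Given $o\in\mathcal P(x)$, take the largest $i\le J$ with $\chi_k(o)\le2^{-i}$. Then $2^{-i}\le2\chi_k(o)+1/K$. By maximality, list $i$ contains a pattern $o'$ that does not conflict with $o$. Their rows agree for every active hypothesis that abstains on neither. The other active hypotheses have mass at most $\chi_k(o)+2^{-i}\le3\chi_k(o)+1/K$. ∎

The lists depend on $x$ only through $\mathcal P(x)$, and this dependence is measurable. Indeed, the points with a given pattern form a Boolean combination of closed sets. That set is $\sigma$-compact, and so is its sum with a closed ball.

### A.5. Proof of Theorem 1

**Step 1: a true hypothesis.** Define $f^*=(\phi^*,\pi,V)$ backwards from $V_{H+1}=0$. Let $\pi_h(s)$ maximize $\mathbb E[r_h+V_{h+1}(s_{h+1})\mid s,a]$ over $a$. Let $V_h(s)$ be this maximum, capped at 1 and rounded down to the grid. Optimal values of reachable states are at most 1, so induction gives $V^{f^*}\ge V^*-1/K$.

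Whatever action is played, the residual
$$D_{k,h}=V_h(s_h)\mathbf 1\{a_h=\pi_h(s_h)\}-r_h-V_{h+1}(s_{h+1})$$
has nonpositive mean given the history up to $a_h$. Given that history, it lies in an interval of length 2.

**Step 2: concentration.** Let $u_{k,h}$ and $\tilde u_{k,h}$ be the functions (3) at step $(k,h)$. They are determined before the transition. Write $z(o)$ for the table of a pattern $o$. For $h<H$, use the clean observation to define
$$X_{k,h}=\max\big\{\tilde u_{k,h}(r,z(o)):r\in\{0,1\},\ o\in\mathcal L_k(x^k_{h+1})\big\}.$$
For $h=H$, let $X_{k,H}=\max_{r\in\{0,1\}}\tilde u_{k,H}(r,0)$. In both cases $X_{k,h}\in[0,2\beta]$. Let $\bar X_{k,h}$ be its conditional mean before the transition.

Hoeffding's lemma, and the inequality $e^t\le1+2t$ on $[0,1]$, show that
$$\exp\sum\big(\lambda_{f^*}D-\tfrac12\lambda_{f^*}^2\big)\qquad\text{and}\qquad\exp\sum\frac{X-2\bar X}{2\beta}$$
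are supermartingales. Apply Ville's inequality from each of the $K$ starting episodes. With probability at least $1-\delta$, on every interval of episodes,
$$\sum\big(\lambda_{f^*}D-\tfrac12\lambda_{f^*}^2\big)\le\iota,\qquad\sum X\le2\sum\bar X+2\beta\iota.\tag{5}$$
We work on this event from now on.

**Step 3: one step.** Suppose that two tables differ, among active hypotheses, on a set of mass $\chi$. Then $W_{h+1}$ differs by at most $\beta\chi/4$, by (1). For a fixed reward, $\langle g,v\rangle$ differs by at most $\beta\chi/2$. Hence $\tilde u$ differs by at most $\beta\chi$. Moreover, $\tilde u$ is convex in the reward.

Let $\chi_{k,h}$ be the active mass that abstains on the observation displayed after step $(k,h)$, with $\chi_{k,H}=0$. Lemma 4 gives
$$\tilde u_{k,h}(y_h)\le X_{k,h}+3\beta\chi_{k,h}+\beta/K+2\beta\,\mathbf 1\{\text{step corrupted}\}.$$
On a corrupted step this holds simply because $\tilde u\le2\beta$.

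Let $I_{k,h}$ be the increase of $\sum_f\nu_fY_f$ at this step. Then
$$\beta I_{k,h}=\langle g,(z_h)_{\cdot,a_h}-v(y_h)\rangle-\frac{\|g\|_\nu^2}{2\beta}+3\beta\chi_{k,h}.$$
Since $W_h(z_h)\le Q_h(z_h,a_h)$, Lemma 2 yields
$$W_h(z_h)-W_{h+1}(z_{h+1})-\tilde r_h\le\beta I_{k,h}+X_{k,h}-m\,\omega_{k,h}(u_{k,h})+\frac\beta K+2\beta\,\mathbf 1\{\text{step corrupted}\}.\tag{6}$$

**Step 4: one phase.** Fix a nonempty phase with last episode $k'$ and with $C'$ corrupted steps. The next clean observation has conditional law at most $\sum_sq_{h+1}(\cdot\mid s)$, and $\mathcal L_k(x)\subseteq\mathcal L_{k'}(x)$. Therefore, for $h<H$ and on every sample path,
$$\sum_k\bar X_{k,h}\le\sum_s\int\sum_{r\in\{0,1\}}\ \sum_{o\in\mathcal L_{k'}(x)}\ \sum_k\tilde u_{k,h}(r,z(o))\;q_{h+1}(dx\mid s)\le B\sup_y\sum_k\tilde u_{k,h}(y).$$
The final bound also holds for $h=H$. By (5), Lemma 3 and $m=12JB$,
$$\sum_{k,h}\big(X_{k,h}-m\,\omega_{k,h}(u_{k,h})\big)\le36HBJ^2\beta+2\beta\iota.$$

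Evidence grows by at most 4 per step, and it is frozen once a hypothesis is inactive. Hence $\sum_{k,h} I_{k,h}\le L+4H$.

Let $\tau_k$ be the target and $\tilde R_k$ the displayed total reward of episode $k$. Put $\zeta=2HAm/\beta$. Lemma 1 gives $W_1(z_1)\ge\tau_k-\zeta$. Summing (6) over the phase, we obtain
$$\sum_k(\tau_k-\zeta-\tilde R_k)\le\beta(L+5H+36HBJ^2+2\iota)+2\beta C'\le40\beta L+2\beta C'.\tag{7}$$

**Step 5: the bound $\bar V$ stays valid.** Without corruptions, $f^*$ never abstains and its evidence increments equal $\lambda_{f^*}D-\frac12\lambda_{f^*}^2$. A corrupted step changes its own residual by at most 2 and the next residual by at most 1. It may also cause one abstention. Since $\lambda_{f^*}\le\frac12$, it adds at most 5 to the evidence.

By (5), $Y_{f^*}\le\iota+5C'$ at the end of a phase. Reaching $L$ thus requires $C'\ge L/10$, which happens in at most $10C/L$ phases.

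Each completed phase multiplies the total weight by at most $\frac34$. Suppose that a run completed $T$ phases with every target at most $V^{f^*}$. Comparing the weight of $f^*$ with the total would give $2^{-10C/L}\le|\mathcal F|(3/4)^T$, contrary to the choice of $T$. Targets increase during a run, so the final target of a completed run exceeds $V^{f^*}$. Consequently $\Delta:=\bar V-V^{f^*}\ge0$ at all times.

**Step 6: all runs.** Consider a run with $n$ episodes and $C''$ corrupted steps. Sum (7) over its phases. Since $V^{f^*}=\tau+\Gamma/j-\Delta$ and $2+\ln K\le3J$,
$$\sum_{k\in\text{run}}(V^{f^*}-\zeta-\tilde R_k)-2\beta C''\le3J\Gamma-n\Delta.$$
Call the run *costly* if the right side is positive.

A completed run lowers $\Delta$ by $\Gamma/(n+1)\ge1/K$, so it starts with $\Delta\ge1/K$. If it is costly, the decrease is at least $\Gamma/(2n)\ge\Delta/(6J)$. Initially $\Delta\le1$. There are thus at most $6J\ln K+1$ costly completed runs, and at most $8J^2$ costly runs in all.

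The true and displayed rewards differ by at most $C$ in total. Hence
$$\mathrm{Regret}(K)\le1+C+2\beta C+K\zeta+24J^3\Gamma=O\Big(\sqrt{KHAm\,LTJ^3}+LTJ^3\Big),$$
where we used $C\le LT$. If $LTJ^3\le K$, the first term dominates. Otherwise the first term already exceeds $K$, which is a trivial bound on the regret.

Finally, $m=\tilde O(MN)$ and $LT=\tilde O(HMN\ln|\mathcal F|+C)$. Substituting these proves the theorem. ∎

## B. Proofs of the Lower Bounds

### B.1. Disguised Locks

We use the following fact from the proof of Theorem 5.1 of Auer et al. (2002). For $n\ge2$ and $K\ge1$, there is a gap $\gamma\in(0,\frac14]$ with this property. Consider the $n$ Bernoulli bandits in which one arm has mean $\frac12+\gamma$ and the others have mean $\frac12$. Every algorithm has expected regret at least $\frac1{20}\min\{K,\sqrt{nK}\}$ on one of them.

A *lock* of length $h_0\le H$ has actions $\pm1$ and a secret $\theta\in\{\pm1\}^{h_0}$. At a layer $2\le h\le h_0$, write $w=a_{1:h-1}$ for the string played and $t=\theta_{1:h-1}$ for the correct one. The latent state is *good* if $w=t$ and *bad* otherwise.

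The only reward comes at step $h_0$. It is Bernoulli, with mean $\frac12+\gamma$ if $a_{1:h_0}=\theta$ and mean $\frac12$ otherwise. Later layers have one state, a fixed observation and a constant decoder.

Call a family of locks *disguised* if the law of each displayed observation, given the agent's past, depends only on $w$ and not on $\theta$. A bandit algorithm can then simulate the observations itself, treating $a_{1:h_0}$ as an arm. Hence every agent has expected regret at least
$$\tfrac1{20}\min\big\{K,\sqrt{2^{h_0}K}\big\}\tag{8}$$
for some $\theta$.

### B.2. Proof of Theorem 2

Take a maximum $2\rho$-separated set in the $\varepsilon$-ball around 0. At most one of its points has norm below $\rho$; discard it. Let $h_0\le H$ be the largest integer with $2^{h_0-1}\le\max\{1,N-1\}$. Then $2^{h_0}\ge\min\{N,2^H\}$.

At each layer $2\le h\le h_0$, assign distinct remaining points $x_w$ to the strings $w$. The good state emits $x_t$ and the bad state emits 0. The adversary displays $x_w$, which moves the observation by at most $\varepsilon$.

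The decoder for $\theta$ outputs "good" exactly on the open $\rho$-ball around $x_t$. It is correct at 0, and it is correct with margin $\rho$ at every $x_w$. There are $2^{h_0-1}$ decoders. The family is disguised, so (8) applies. ∎

### B.3. Proof of Proposition 1

Let $n=\lfloor\frac12\sqrt{K/C}\rfloor\ge2$. The observation at layer 2 is uniform over $n$ points that are pairwise $2\rho$-separated. In instance $i\in[n]$, point $i$ comes from a special state and the other points come from a normal state. In instance 0, all points come from the normal state. Each instance has one decoder, so $|\Phi|=n+1\le K$.

Rewards occur only at layer 2. The safe action pays $\frac12$. The risky action pays 1 in the special state and 0 in the normal state. The adversary displays 0 in place of the first $C$ rewards that equal 1.

Let $S_i$ count the appearances of point $i$, and let $T_i$ count the risky actions taken there. The expected regret in instance 0 is $\frac12\sum_i\mathbb E_0T_i$. If this is at least $nC/8\ge\sqrt{CK}/32$, we are done.

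Otherwise some $i$ has $\mathbb E_0T_i<C/4$, so $\mathbb P_0(T_i\le C)\ge\frac34$. Couple instances 0 and $i$ with the same observations and the same internal randomness. Their transcripts agree on this event.

A binomial variable is at least the integer part of its mean with probability at least $\frac12$. So in instance $i$, with probability at least $\frac14$,
$$S_i-T_i\ge2\sqrt{CK}-1-C\ge\sqrt{CK}.$$
The expected regret there is at least $\frac12\mathbb E_i[S_i-T_i]\ge\sqrt{CK}/8$. ∎

## C. Proofs for $\ell_p$ Attacks

We use two standard codes. For every $\xi\in(0,1)$, there are $2^H$ words of length $n=O_\xi(H)$ of each of the following kinds:

- binary words that pairwise differ in at least $(1-\xi)n/2$ positions;
- words over $[q]$, with $q=\lceil3/\xi\rceil$, that pairwise differ in at least $(1-\xi)n$ positions.

Random words have these properties with positive probability, by Hoeffding's inequality and a union bound. Our constructions can be rescaled to any $\varepsilon$ and padded with zeros to any larger dimension.

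### C.1. Proof of Theorem 3

**Part 1.** Let $a=\min\{p,p'\}$, so that $\kappa_p=2^{1/a-1}$. Take $x_1,\dots,x_N\in\ell_p^d$ and independent uniform indices $i,j$. We use the classical inequality (Wells and Williams, 1975)
$$\mathbb E\|x_i-x_j\|_p^a\le2\,\mathbb E\|x_i\|_p^a.\tag{9}$$
To verify it, consider the linear map $(x_i)\mapsto(x_i-x_j)$. It has norm at most $\sqrt2$ on $L_2(\ell_2)$, and at most 2 on $L_1(\ell_1)$ and on $L_1(\ell_\infty)$. Riesz–Thorin interpolation for mixed norms (Benedek and Panzone, 1961) gives norm at most $2^{1/a}$ on $L_a(\ell_p)$.

For a $2\rho$-separated set in the $\varepsilon$-ball, (9) gives $(1-1/N)(2\rho)^a\le2\varepsilon^a$. Thus
$$1-\frac1N\le\Big(\frac{\kappa_p\varepsilon}\rho\Big)^a\le\frac1{1+\eta},$$
so $N\le1+1/\eta$. Theorem 1 gives the regret bound.

**Part 2.** Take $\xi=\eta$. For $p\le2$, write each symbol of the $q$-ary code as a standard basis vector. For $p\ge2$, write the binary code with signs $\pm1$. Scale by $\varepsilon n^{-1/p}$.

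In both cases the vectors have norm $\varepsilon$, and their pairwise distances are at least $2\kappa_p(1-\eta)^{1/p}\varepsilon\ge2\rho$. Hence $N\ge2^H$, and Theorem 2 applies.

**Part 3.** Two or more points of the $\varepsilon$-ball at pairwise distance at least $\sqrt2\,\varepsilon$ are nonzero and have pairwise nonpositive inner products. There are at most $2d$ such vectors in $\mathbb R^d$ (Rankin, 1955). The signed basis vectors, scaled by $\varepsilon$, attain this number. ∎

### C.2. Proof of Theorem 4

Take $\xi=\eta/4$ and assign distinct codewords to the strings $w$. We build disguised locks of length $H$ and apply (8). We repeatedly use one fact: if finite sets are pairwise at distance at least $2R$, then labeling each point by its nearest set has margin $R$ on those sets.

**Setting 1, and setting 2 with $p=1$.** We realize the distances of a graph as distances between distributions. The device is the mod-2 homology cover, used in metric geometry by Arzhantseva et al. (2012).

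Take the graph with vertices $\mathsf b_i,\mathsf d_i,\mathsf g_i$ for $i\in[q]$. Its edges are $\mathsf b_i\mathsf d_j$ for $i\ne j$, and $\mathsf d_i\mathsf g_i$ for all $i$. For $i\ne j$, its distances are:

| Pair | $\mathsf b_i,\mathsf d_j$ | $\mathsf g_i,\mathsf d_i$ | $\mathsf d_i,\mathsf d_j$ | $\mathsf b_i,\mathsf d_i$ | $\mathsf g_i,\mathsf d_j$ | $\mathsf g_i,\mathsf b_i$ |
|---|---|---|---|---|---|---|
| Distance | 1 | 1 | 2 | 3 | 3 | 4 |

Fix a vertex $v_0$. For a vertex $v$, let $\Omega_v$ consist of the edge sets whose vector of degrees modulo 2 equals $\mathbf 1_{v_0}+\mathbf 1_v$. Regard these edge sets as 0/1 vectors. They have two properties.

- For $v\ne v'$, the symmetric difference of a member of $\Omega_v$ and a member of $\Omega_{v'}$ has odd degree exactly at $v$ and $v'$. It therefore contains a path between them. So the Hamming distance is at least the graph distance.
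- Flipping the edges of a fixed shortest path from $v$ to $v'$ is a bijection $\Omega_v\to\Omega_{v'}$. It maps the uniform distribution to the uniform distribution.

For a string $w$ with $q$-ary codeword $(i_1,\dots,i_n)$, let $\mathsf B_w=\prod_l\Omega_{\mathsf b_{i_l}}$. Define $\mathsf D_w$ and $\mathsf G_w$ in the same way. The dimension is $nq^2=O_\eta(H)$.

The good state emits uniformly from $\mathsf G_t$, and the bad state emits uniformly from $\mathsf B_t$. The adversary flips a shortest path in each block, so that the displayed point is uniform on $\mathsf D_w$. This disguises the lock.

In the good state the adversary flips $n$ coordinates. In the bad state, at most $\xi n$ blocks need three flips and the others need one. We may therefore take $\varepsilon=((1+2\xi)n)^{1/p}$.

For setting 1, the sets $\mathsf G_t\cup\mathsf D_t$ and $\mathsf B_t\cup\bigcup_{w\ne t}\mathsf D_w$ have Hamming distance at least $2(1-\xi)n$. The nearest-set decoder has margin
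$$\tfrac12\big(2(1-\xi)n\big)^{1/p}=\kappa_p\Big(\frac{1-\xi}{1+2\xi}\Big)^{1/p}\varepsilon\ge(1-\eta)\kappa_p\varepsilon$$
at all clean and displayed points.

For setting 2 with $p=1$, use the nearest-set decoder of $\mathsf G_t$ and $\mathsf B_t$. These sets have distance at least $4n$, so the clean margin is at least $2n\ge(2-\eta)\varepsilon$.

**Setting 2 with $p=\infty$.** Take $\varepsilon=1$. Split the bad state according to the index $i$ of the first wrong action. The latent process is still Markov, with at most $H$ states per layer, and the argument for (8) is unchanged.

Pad all vectors with zeros to length $H$. The good state emits $2t$, and bad state $i$ emits $2(t_1,\dots,t_{i-1},-t_i)$. These points are pairwise at distance 4, so the nearest-point decoder has clean margin 2. The adversary displays $w$, which is at distance 1 from the emitted point. This disguises the lock.

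**Setting 3.** The binary code gives Euclidean unit vectors $x_w$ with pairwise inner products at most $\xi$. The good state emits $(1+1/\sqrt2)x_t$, and the bad state emits $-x_t/\sqrt2$. The adversary displays $x_w/\sqrt2$, which disguises the lock.

The displacement is 1 in the good state and at most $\sqrt{1+\xi}$ in the bad state. We take $\varepsilon=\sqrt{1+\xi}$. The two clean points are $1+\sqrt2$ apart, so their perpendicular bisector has clean margin $\frac{1+\sqrt2}2\ge(1-\eta)\frac{1+\sqrt2}2\varepsilon$. ∎
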